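# Computational Complexity of Most Relevant Explanation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Relevant Explanation (MRE) seeks the partial instantiation of the target variables of a Bayesian network with the largest generalized Bayes factor. Lim and Yuan showed that its decision problem, with a given cardinality and a particular threshold, is $NP^{PP}$-complete. We give a shorter proof. Adding one random sign to the standard network for a Boolean formula makes the probability of evidence exactly $1/3$, and hardness then follows from a single identity. Replacing the sign by a parity shows that the decision problem with unrestricted cardinality and a rational input threshold is $NP^{PP}$-complete too, as Yuan, Lim, and Littman conjectured. Both results concern finite networks with explicit rational probability tables.

## 1 Introduction

Most Relevant Explanation (MRE) accounts for evidence in a Bayesian network by choosing both a subset of the target variables and their states (Yuan, Lim, & Lu 2011). Lim and Yuan (2010) showed that a decision problem of MRE, in which the cardinality of the explanation is given, is $NP^{PP}$-complete. A later article (Yuan, Lim, & Littman 2011) reports completeness for a given cardinality. For unrestricted cardinality, it reports $NP$-hardness and membership in $NP^{PP}$, and it conjectures completeness. We know that article from its abstract only and know of no later proof, so our point of comparison is (Lim & Yuan 2010).

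That proof has three stages. It introduces an auxiliary problem, EP-MAJSAT, and shows it to be complete. It then encodes a formula by the network used for MAP in (Park 2002; Park & Darwiche 2004). Finally, it converts a bound on the score into bounds on a posterior probability, a joint probability, and a number of satisfying assignments. Throughout this last stage, the threshold depends on the probability of evidence, which is itself $\#P$-hard to compute.

In this paper, we make that probability a constant. When the formula is true, a fair sign decides whether the evidence becomes more likely or less likely, and the two effects cancel. The threshold is then an explicit number, and the score is a fixed increasing function of one signed fraction of satisfying assignments. At the cost of two extra nodes, the auxiliary problem and the chain of conversions disappear.

Several ingredients are inherited. The encoding of a formula is that of Park and Darwiche. The use of full instantiations, and of the monotonicity of the score at a fixed prior, is implicit in Lim and Yuan's argument. Masking a Boolean function with a fair bit or a parity is a standard device. Wäldchen *et al.* (2021) use it to prove $NP^{PP}$-hardness of a different explanation problem, for Boolean classifiers.

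Section 2 fixes the definitions. Section 3 proves Lim and Yuan's theorem. Section 4, which is not needed for that proof, removes the cardinality constraint.

## 2 Most Relevant Explanation

All networks have finitely many states, and their conditional probability tables (CPTs) are listed explicitly with rational entries. Completeness is under polynomial-time many-one reductions. The following definitions are those of (Yuan, Lim, & Lu 2011).

**Definition 1.** *Fix a network, a set of target variables, and evidence $\mathbf e$ on some of the other variables. An* explanation *$\mathbf y$ assigns states to a nonempty subset of the targets. Its* cardinality *is the size of that subset.*

**Definition 2.** *Let $\overline{\mathbf y}$ be the event that $\mathbf y$ fails. The* generalized Bayes factor*, or* score*, of $\mathbf y$ is*

$$GBF(\mathbf y;\mathbf e)=\frac{P(\mathbf e\mid\mathbf y)}{P(\mathbf e\mid\overline{\mathbf y})}.$$

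*MRE is the problem of maximizing the score over all explanations.*

We count a score as infinite when its numerator is positive and its denominator is zero. Any other comparison involving an undefined quantity counts as false. Neither case arises in our reductions.

## 3 Computational Complexity of MRE

Let $\phi(\mathbf X,\mathbf W)$ be a Boolean formula whose connectives have at most two operands, where $\mathbf X=(X_1,\dots,X_k)$ and $k\ge1$. Write $p(\mathbf x)$ for the fraction of assignments $\mathbf w$ that satisfy $\phi(\mathbf x,\mathbf w)$. We use two published results, both of which the earlier proof also uses.

- E-MAJSAT, which asks whether $p(\mathbf x)>1/2$ for some $\mathbf x$, is $NP^{PP}$-complete (Littman, Goldsmith, & Mundhenk 1998).
- Deciding whether $P(\mathbf z)>r$, given a network, an instantiation $\mathbf z$ of some of its variables, and a rational $r$, is in $PP$ (Littman, Majercik, & Pitassi 2001; see also Park & Darwiche 2004, Section 2).

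The only calculation we need is the following.

**Lemma 1.** *Suppose that $P(\mathbf e)=1/3$, that $P(\mathbf y)=2^{-i}$ with $i\ge2$, and that $P(\mathbf e\mid\mathbf y)=(1+u)/3$ with $|u|\le1$. Then*

$$GBF(\mathbf y;\mathbf e)=g_i(u),\qquad\text{where}\qquad g_i(u)=\frac{1+u}{1-u/(2^i-1)}.$$

*The function $g_i$ is strictly increasing on $[-1,1]$.*

*Proof.* The event $\overline{\mathbf y}$ is $2^i-1$ times as probable as $\mathbf y$, so the law of total probability gives $P(\mathbf e\mid\overline{\mathbf y})=\bigl(1-u/(2^i-1)\bigr)/3$. On $[-1,1]$, the numerator of $g_i$ is nonnegative and strictly increasing, and its denominator is positive and decreasing. □

The decision problem of (Lim & Yuan 2010) takes a network, targets, evidence $\mathbf e$, and a cardinality $i$. It asks whether some explanation $\mathbf y$ of cardinality $i$ satisfies

$$GBF(\mathbf y;\mathbf e)>\frac{2^i-1}{2^{i+1}P(\mathbf e)-1}.\tag{1}$$

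When $P(\mathbf e)=1/3$, the right-hand side is $3(2^i-1)/(2^{i+1}-3)$, which equals $g_i(1/2)$.

**Theorem 1** (Lim & Yuan 2010)**.** *The decision problem of MRE with given cardinality and threshold (1) is $NP^{PP}$-complete.*

*Proof.* For membership, guess $\mathbf y$. The numbers $P(\mathbf y)$, $P(\mathbf e)$, and $P(\mathbf y,\mathbf e)$ are multiples of $1/D$, where $D$ is the product of the denominators of all CPT entries. Since $D$ has polynomially many bits, binary search with a $PP$ oracle finds them exactly. They determine both sides of (1).

For hardness, take an E-MAJSAT instance $\phi(\mathbf X,\mathbf W)$. Make each variable a uniform root and each connective a deterministic node, and let $V\in\{0,1\}$ be the node holding the value of $\phi$. Add a uniform root $S\in\{-1,+1\}$ and a binary leaf $E$ with

$$P(E=1\mid S,V)=\frac{1+SV}{3}.\tag{2}$$

The targets are $S$ and $\mathbf X$, the evidence $\mathbf e$ is $E=1$, and the cardinality is $i=k+1$. This construction takes polynomial time.

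Averaging (2) over $\mathbf W$ gives $P(\mathbf e\mid s,\mathbf x)=(1+s\,p(\mathbf x))/3$. The two signs cancel, so $P(\mathbf e)=1/3$. By Lemma 1, condition (1) for the explanation $(s,\mathbf x)$ reads

$$g_i\bigl(s\,p(\mathbf x)\bigr)>g_i(1/2).$$

This holds exactly when $s=+1$ and $p(\mathbf x)>1/2$. □

Fixing $P(\mathbf e)$ also removes a case that the earlier argument leaves untreated. There the evidence is $V=1$, and the manipulation of (1) requires $2^{i+1}P(\mathbf e)>1$. For $X_1\wedge X_2\wedge X_3$ and $i=1$, the threshold is $-2$. Every singleton exceeds it, although none yields a satisfying majority. That argument can be repaired with a further step, but in our reduction the case never occurs.

## 4 MRE with Unrestricted Cardinality

The unrestricted decision problem takes a network, targets, evidence $\mathbf e$, and a rational $t$. It asks whether some explanation, of any cardinality, has a score greater than $t$. We must now prevent short explanations from passing the threshold when the E-MAJSAT instance is negative. It suffices to make the sign depend on every target.

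**Theorem 2.** *The decision problem of MRE with unrestricted cardinality and a rational input threshold is $NP^{PP}$-complete. It remains so when every node is binary and has at most two parents, the targets are uniform roots, and a single node is observed.*

*Proof.* Membership follows as in Theorem 1.

For hardness, take an E-MAJSAT instance. By adding two unused variables to $\mathbf X$, we may assume that $X_1$ and $X_2$ do not occur in $\phi$. Build the network of Theorem 1, but let $S$ be the parity sign $s(\mathbf x)=(-1)^{x_1+\dots+x_k}$, computed by a chain of two-input deterministic nodes. The targets are $\mathbf X$, the evidence is $E=1$, and

$$t=g_k(1/2)=\frac{3(2^k-1)}{2^{k+1}-3}>\frac32.$$

The network and $t$ can be written down in polynomial time.

For a partial instantiation $\mathbf y$ of $\mathbf X$, let $u(\mathbf y)$ be the average of $s(\mathbf x)p(\mathbf x)$ over its completions $\mathbf x$. By (2), $P(\mathbf e\mid\mathbf y)=(1+u(\mathbf y))/3$. Flipping either $X_1$ or $X_2$ reverses $s$ and preserves $p$, so $u(\mathbf y)=0$ whenever $\mathbf y$ omits one of them. Taking $\mathbf y$ empty gives $P(\mathbf e)=1/3$.

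First, suppose that $p(\mathbf x)>1/2$ for some $\mathbf x$. Flip $x_1$ if necessary so that $s(\mathbf x)=+1$. By Lemma 1, the score of $\mathbf x$ is $g_k(p(\mathbf x))>t$.

Second, suppose that $p(\mathbf x)\le1/2$ for all $\mathbf x$. A full instantiation scores at most $t$ by Lemma 1. An explanation that omits $X_1$ or $X_2$ is independent of $\mathbf e$, so it scores $1$. Any other explanation $\mathbf y$ has cardinality $i$ with $2\le i<k$. Half of its completions have negative sign, so $u(\mathbf y)\le1/4$, and Lemma 1 gives

$$GBF(\mathbf y;\mathbf e)\le g_i(1/4)\le\frac{5/4}{1-1/12}=\frac{15}{11}<t.\qquad\square$$

## 5 Concluding Remarks

We have reduced E-MAJSAT directly to Lim and Yuan's decision problem, keeping their exact threshold. The simplification comes from the CPT in (2), which makes the probability of evidence independent of the formula. The same CPT makes scores of different cardinalities easy to compare, and so it also gives completeness without a cardinality constraint. Both theorems concern exact threshold tests on general networks. They make no claim about approximation or about networks of bounded treewidth.
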